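# Local Minima at Every Level of the Hierarchy of Three-Layer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukumizu and Amari showed that splitting a hidden unit turns a nondegenerate global minimum of a perceptron into a local minimum of a larger model, provided that a certain matrix is definite. We investigate how often this can happen as the number of hidden units varies and the learning problem stays fixed. We consider tanh networks with one output and the square error. In every input dimension, we construct an input density and a smooth target for which the global minimum of every model gives non-global local minima of all larger models, whichever units are split. In input dimension at least three, we prove more: by choosing the density and the target, one can prescribe the signature of the matrix independently for every unit of every model. In particular, the sizes whose optimal function is a local minimum of larger models can form any set of positive integers. For any finite range of sizes, the signatures persist almost surely in large samples with bounded noise.

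## 1 Introduction

A learning problem determines an infinite sequence of optimization problems, one for each number $H$ of hidden units. Their solutions are related, because a large network can imitate a small one by using several copies of a unit.

Fukumizu and Amari ([1]) proved that such an imitation can be a local minimum. They attached a symmetric matrix to each hidden unit of the small network. If this matrix is definite, splitting the unit produces a segment or two rays of local minima. If it is indefinite, only saddles appear. They gave numerical examples with one and two units, and left open when the matrix is definite at a global minimum.

The criterion has since been extended to many copies by Fukumizu et al. ([2]) and by Ding, Li and Sun ([3]). Şimşek et al. ([4]) counted the resulting critical sets. These results take the matrix as given.

There are also examples of local minima in arbitrarily large models. Petzka and Sminchisescu ([5]) obtain them by repeatedly splitting a network with one unit. Ding, Li and Sun ([6]) construct them for many activation functions, and on a set of data of positive measure for sigmoid networks with one input. For ReLU units, Zimmermann et al. ([7]) give a local minimum that survives arbitrary overparameterization, and [8] studies attraction to networks of every effective width. We know of no earlier example with a smooth activation in which the matrices are determined at the *global* minima of *all* sizes.

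There is a reason to expect restrictions here. The residual at a global minimum cannot be chosen freely, and consecutive optimal networks may differ essentially by one unit. That unit has a fixed number of parameters, while the number of matrices grows with $H$. One might therefore hope that inherited local minima must disappear at some sizes, or that the signatures at one size constrain those at another.

The purpose of this paper is to show that no such law holds for all learning problems. In every input dimension, all the matrices at all sizes can be positive definite (Theorem 1). In dimension at least three, every infinite triangular array of nonsingular signatures occurs (Theorem 2). The input densities in these two theorems are specially constructed. The phenomena do not require special samples from them (Theorem 3).

Section 2 gives the definitions and the splitting criterion. Section 3 reduces the determination of global minima to a linear problem. Section 4 states the main results, and Section 5 concludes. The longer proofs are in the Appendix.

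## 2 The hierarchy of models

### 2.1 Basic definitions

Let $x\in\mathbb R^L$, $\tilde x=(1,x)$ and $\varphi=\tanh$. A network with $H$ hidden units computes

$$f_\theta(x)=v_0+\sum_{j=1}^H v_j\varphi_j(x),\qquad \varphi_j(x)=\varphi(w_j\cdot\tilde x),\quad w_j\in\mathbb R^{L+1}.$$

Its parameter space is $\Theta_H$. Permutations of the units and the sign changes $(v_j,w_j)\mapsto(-v_j,-w_j)$ generate a group $G_H$ that preserves $f_\theta$.

The input distribution $\mu$ always has a density and finite fourth moments. We write $\|\cdot\|$ for the norm of $L^2(\mu)$. For a target $T\in L^2(\mu)$, the residual and the error are

$$r=f_\theta-T,\qquad E_H(\theta)=\tfrac12\,\mathbb E[r^2].$$

The matrix of [1] for the $j$th unit is

$$A_j(\theta)=v_j\,\mathbb E[r\,S_j],\qquad S_j(x)=\varphi''(w_j\cdot\tilde x)\,\tilde x\tilde x^T. \tag{1}$$

For training data $(x^{(\nu)},y^{(\nu)})$ we use the same definitions, with $r=f_\theta(x)-y$ and with $\mathbb E$ the sample mean. A symmetric matrix has *type $q$* if it is nonsingular and has exactly $q$ positive eigenvalues.

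Put $d(f,g)=\|\min(|f-g|,1)\|$. This is a metric bounded by $\|f-g\|$. We call a critical point $\theta_*$ of $E_H$ a *stable global minimum* if it lies in an open ball $U$ such that the Hessian of $E_H$ is positive definite on $\overline U$ and

$$\|f_{\theta_*}-T\|<\inf_{\theta\notin G_HU}d(f_\theta,T). \tag{2}$$

Such a point is the unique global minimum up to $G_H$. By the implicit function theorem, the existence of a stable global minimum is an open condition on $T\in L^2(\mu)$. The minimum and its matrices $A_j$ depend continuously on $T$.

### 2.2 Splitting of hidden units

A *splitting* of $\theta_*\in\Theta_H$ replaces each unit $(v_j,w_j)$ by $k_j\ge1$ units $(\lambda_{ji}v_j,w_j)$, where the shares satisfy $\sum_i\lambda_{ji}=1$. It is a point of $\Theta_K$, $K=\sum_jk_j$, with the same function. We use the criterion of [1]–[3] in the following form.

**Proposition 1.** *Let $\theta_*$ be a local minimum of $E_H$ with positive definite Hessian, for a distribution or for training data. Let $K>H$.*

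*(a) If all $A_j(\theta_*)$ are positive definite, then every splitting into $K$ units with positive shares is a non-global local minimum of $E_K$.*

*(b) If the inputs are bounded, all $A_j(\theta_*)$ are indefinite, and $\mathbb E[rx]\ne0$, then no local minimum of $E_K$ realizes $f_{\theta_*}$.*

A proof is included in Appendix A.

## 3 Global minima for rapidly convergent targets

### 3.1 Rigid parameters

We say that $w_1,\dots,w_H$ are *separated* if none is a multiple of $(1,0,\dots,0)$ and no two are proportional. The first lemma is a variant of the independence results of Sussmann ([9]) and Fukumizu ([10]).

**Lemma 1.** *For separated weights, no nontrivial linear combination of the functions $\tilde x^\alpha\varphi^{(|\alpha|)}(w_j\cdot\tilde x)$, with $|\alpha|\le2$ and $1\le j\le H$, agrees with a polynomial on a set of positive measure.*

To identify a global minimum, we must exclude competitors with very large parameters. Call $\theta\in\Theta_H$ *rigid* if its weights are separated, $v_1,\dots,v_H$ are nonzero, and the following holds: whenever $\theta_n\in\Theta_H$ and $f_{\theta_n}\to f_\theta$ pointwise on a set of positive measure, the distance from $\theta_n$ to $G_H\theta$ tends to zero. Rigidity does not depend on $v_0$.

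**Lemma 2.** *Almost every $\theta\in\Theta_H$ is rigid.*

Convergence of parameters in irreducible tanh networks is studied by Bioli et al. ([11]). The almost-everywhere statement needed here follows from a dimension count, in the spirit of Sontag ([12]). Both lemmas are proved in Appendix B.

Let $Q_H$ be the orthogonal projection of $L^2(\mu)$ onto the orthogonal complement of the tangent space

$$\operatorname{span}\{1,\ \varphi_j,\ \varphi'(w_j\cdot\tilde x)\tilde x_l\ :\ j\le H,\ 0\le l\le L\}.$$

It acts on matrices entry by entry, and it does not depend on the $v_j$.

**Lemma 3.** *Let $\theta\in\Theta_H$ be rigid and $h\in L^2(\mu)$. For small $|\varepsilon|$, the target $f_\theta+\varepsilon h$ has a stable global minimum near $\theta$, at which*

$$r=-\varepsilon Q_Hh+o(\varepsilon),\qquad A_j=-\varepsilon v_j\int h\,Q_HS_j\,d\mu+o(\varepsilon). \tag{3}$$

*Proof.* For $\varepsilon=0$, the Hessian at $\theta$ is the Gram matrix of the partial derivatives of $f_\theta$. It is positive definite by Lemma 1, and remains so on a small closed ball $\overline U$. Convergence in $d$ implies convergence $\mu$-almost everywhere along a subsequence. Hence rigidity makes the right side of (2) positive, and $\theta$ is a stable global minimum.

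This persists for small $\varepsilon$. Differentiating $\nabla E_H=0$ at $\varepsilon=0$ shows that the optimal function has derivative $h-Q_Hh$. This gives (3). □

### 3.2 Reduction to a linear problem

We need a selection principle. Suppose that, for each $K$, a set of $K$-tuples of full measure is given. Call a finite sequence admissible if, for every $K$ at least its length, almost every extension to length $K$ lies in the given set. The empty sequence is admissible. By Fubini's theorem, so is almost every one-term extension of an admissible sequence. Thus we can choose terms successively, each outside a null set, so that all initial segments lie in the given sets.

Call $(w_j)_{j\ge1}$ *typical* if, for each $K$, its first $K$ terms give a rigid parameter for almost all $(v_1,\dots,v_K)$. By Lemma 2, we obtain a typical sequence by avoiding a null set at each step. Define

$$B_{H,j}=\int\varphi_{H+1}\,Q_HS_j\,d\mu\qquad(1\le j\le H). \tag{4}$$

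**Proposition 2.** *Suppose that $(w_j)$ is typical and all $B_{H,j}$ are nonsingular. Let signs $\sigma_j=\pm1$ and numbers $\epsilon_H>0$ be given. There is a bounded $C^\infty$ target $T=\sum_jv_j\varphi_j$ such that, for every $H\ge1$:*

1. *$E_H$ has a stable global minimum, at which $A_j$ has the type of $-\sigma_j\sigma_{H+1}B_{H,j}$;*
2. *$\mathbb E[rx]\neq0$ at this minimum, provided that $\int\varphi_{H+1}Q_Hx_1\,d\mu\ne0$;*
3. *$\min E_{H+1}\le\epsilon_H\min E_H$.*

*Proof.* Let $O_H\subset L^2(\mu)$ be the open set of targets satisfying 1 and 2 at size $H$. We choose rigid partial sums $T_H=\sum_{j\le H}v_j\varphi_j$, with $\operatorname{sign}v_j=\sigma_j$, and closed balls $D_H$ centered at them. Start with an admissible $v_1$ and any $D_1$.

By Lemma 3, $T_H+v\varphi_{H+1}$ lies in $O_H\cap\operatorname{int}D_H$ for all small $v$ of sign $\sigma_{H+1}$. Choose such a $v=v_{H+1}$ by the selection principle, with $|v_{H+1}|\le(2+|w_{H+1}|)^{-H-1}$. Then choose $D_{H+1}\subset O_H\cap D_H$.

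The minimum of $E_H$ for the target $T_{H+1}$ is positive, since its matrices are nonzero. Therefore 3 holds throughout $D_{H+1}$ if its radius is small enough.

The series converges uniformly with all its derivatives. Its sum belongs to every $D_H$, and hence to every $O_H$. □

## 4 Local minima at all levels

### 4.1 Main results

**Theorem 1.** *For every $L\ge1$, there are an input density with bounded support and a bounded $C^\infty$ target with the following property. For every $H\ge1$, the error $E_H$ has a stable global minimum at which $A_1,\dots,A_H$ are all positive definite.*

*Consequently, for all $K>H\ge1$, every splitting of this minimum into $K$ units with positive shares is a non-global local minimum of $E_K$.*

The proof is in Appendix C. It adds one small piece of the density for each unit, in such a way that definiteness passes from each level to the next. With three inputs, the levels can instead be decoupled completely.

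**Theorem 2.** *Let $L\ge3$, and let $q(H,j)\in\{0,\dots,L+1\}$ be arbitrary for $1\le j\le H<\infty$. There are an input density with bounded support and a bounded $C^\infty$ target with the following property. For every $H\ge1$, the error $E_H$ has a stable global minimum at which $A_j$ has type $q(H,j)$ for all $j\le H$, and $\mathbb E[rx]\ne0$.*

The proof is in Appendix D. For each pair $(H,j)$, we place a small mass where the $j$th unit is unsaturated and the $(H+1)$st unit is near its upper limit. This mass determines the type of $B_{H,j}$. The main point is that the influence of all the other masses is small uniformly in $H$ and $j$.

**Corollary.** *Let $L\ge3$, and let $\mathcal H$ be any set of positive integers. There is a learning problem as in Theorem 2 whose optimal functions $f_H$ satisfy the following.*

- *If $H\in\mathcal H$, then $f_H$ is realized by a non-global local minimum of every larger model.*
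- *If $H\notin\mathcal H$, then $f_H$ is realized by no local minimum of any larger model.*

*Proof.* Take $q(H,j)=L+1$ for $H\in\mathcal H$ and $q(H,j)=1$ otherwise. Apply Proposition 1. □

In both theorems we may also require $\min E_{H+1}\le\epsilon_H\min E_H$ for any given positive sequence $\epsilon_H$. The inherited local minima are then worse than the global minimum by factors as large as we please.

### 4.2 Training data and plateaus

The results of [1] concern finite training sets. Our examples carry over to that setting.

**Theorem 3.** *Take $\mu$ and $T$ from Theorem 1 or 2. Draw independent examples with $x\sim\mu$ and $y=T(x)+\zeta$, where $\zeta$ is bounded, has mean zero, and is independent of $x$. Almost surely, for every $H_0$, the following holds for all sufficiently large sample sizes.*

*For each $H\le H_0$, the training error has a global minimum that is unique up to $G_H$. Its Hessian is positive definite, and its matrices $A_j$ have the types stated in that theorem. In the case of Theorem 2, the sample mean of $rx$ is nonzero.*

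The proof is in Appendix E. If $\zeta$ has a density, it follows that every finite triangular array of types occurs, for $L\geq 3$, on a set of training data of positive Lebesgue measure.

Consider now the model with $K$ units for the problem of Theorem 1. It has exactly $2^KK!$ global minima. For $H<K$, each surjection $\{1,\dots,K\}\to\{1,\dots,H\}$, together with a choice of $K$ signs, gives a separate $(K-H)$-dimensional cell of local minima. By (5) in Appendix A, the Hessian is positive definite transversally to each cell. Each cell therefore attracts an open set of initial values under gradient flow. These cells are the attractive parts of the plateaus described in [1].

Their total number is $2^K(F_K-K!)$, where $F_K\sim K!/(2(\ln2)^{K+1})$ is the ordered Bell number. Counts of this kind are known for critical sets ([4]). In our example every one of the sets counted contains local minima, so the attracting cells outnumber the global minima by a factor of order $(\ln2)^{-K}$.

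### 4.3 Remarks

For an input distribution given in advance, such as a Gaussian, we obtain a weaker statement about infinitely many sizes.

**Theorem 4.** *Let $L\ge1$, let $\mu$ have a density and finite fourth moments, and fix an array $q(H,j)\in\{0,\dots,L+1\}$. For all $T$ in a dense $G_\delta$ subset of $L^2(\mu)$, there are infinitely many $H$ for which $E_H$ has a stable global minimum with types $q(H,1),\dots,q(H,H)$.*

*Proof.* The set $O_H$ of targets with this property at size $H$ is open. Networks are dense in $L^2(\mu)$ ([13]). By adding units and using Lemma 2, we see that rigid networks with at least $n$ units are dense for every $n$.

At such a network, Lemma 1 shows that the upper triangular entries of all the $Q_HS_j$ are linearly independent. Thus the matrices $\int h\,Q_HS_j\,d\mu$ can be prescribed by choosing $h$. By Lemma 3, the network is in the closure of $O_H$. Hence $\bigcup_{H\ge n}O_H$ is open and dense, and Baire's theorem applies. □

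In particular, a generic target has infinitely many sizes at which all the matrices are positive definite, and infinitely many at which all are indefinite.

## 5 Conclusion

The mechanism of Fukumizu and Amari can operate at every unit and every level of one learning problem. For three or more inputs, global optimality imposes no relation at all among the signatures of nonsingular splitting matrices. A condition for definiteness must therefore use further information about the input distribution or the target.

We have not determined whether Theorem 2 holds for $L=1,2$, or whether Theorem 1 holds for Gaussian inputs. Our targets have very rapidly decreasing optimal errors, and Theorem 3 gives no bound on the required sample size.

# Appendix

We use Sussmann's theorem ([9]) in this form: the constant function and any nonconstant functions $\varphi(w_j\cdot\tilde x)$ with $w_i\ne\pm w_j$ for $i\ne j$ are linearly independent.

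## A Proof of Proposition 1

Since the Hessian is positive definite, $\theta_*$ has no constant unit, no unit with zero output weight, and no two weight vectors equal up to sign.

Near a splitting, write the copies of unit $j$ as $(\lambda_{ji}v_j,\,w_j+d_{ji})$, with $\sum_i\lambda_{ji}=1$ and $\sum_i\lambda_{ji}d_{ji}=0$. The variables $(\theta,\lambda,d)$ depend continuously on the point of $\Theta_K$. The terms linear in $d$ cancel, so that, locally uniformly in $(\theta,\lambda)$,

$$E_K=E_H(\theta)+\tfrac12\sum_{j,i}\lambda_{ji}\,d_{ji}^TA_j(\theta)\,d_{ji}+o(|d|^2). \tag{5}$$

Put $g(w)=\mathbb E[r\,\varphi(w\cdot\tilde x)]$, with $r$ the residual at $\theta_*$.

(a) Local minimality follows from (5). Since $A_j=v_j\nabla^2g(w_j)\ne0$, the function $g$ is not identically zero. An extra unit with a small output weight therefore lowers the error, and the minimum is not global.

(b) Suppose that a local minimum of $E_K$ realizes $f_{\theta_*}$. All nearby points with the same error are then local minima too.

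A constant unit with bias $b$ must have $v=0$, because the gradient in its input weights is $v\varphi'(b)\mathbb E[rx]$. After sign changes, group the units by their weight vectors. By Sussmann's theorem, any group not belonging to a unit of $\theta_*$ has total output weight zero. Its common weight $w$ can then be moved without changing the error. Criticality in an output weight forces $g(w)=0$ on an open set. This is impossible, since $g$ is analytic and $\nabla g(0)=\mathbb E[r\tilde x]\ne0$.

The point is therefore a splitting, with some $k_j\ge2$. After a small change of shares, two shares of unit $j$ satisfy $\lambda_1\lambda_2(\lambda_1+\lambda_2)\ne0$. Displace these two copies by $\lambda_2a$ and $-\lambda_1a$. The sum in (5) becomes $\lambda_1\lambda_2(\lambda_1+\lambda_2)a^TA_ja$, which is negative in some direction $a$. This is a contradiction. □

## B Proofs of Lemmas 1 and 2

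*Proof of Lemma 1.* An identity of the stated kind extends meromorphically to $\mathbb C^L$. The terms of unit $j$ have the form $p_0\varphi+p_1\varphi'+p_2\varphi''$, with polynomials $p_k(x)$. Their poles lie on the hyperplanes $w_j\cdot\tilde x\in i\pi(\mathbb Z+\frac12)$. Taking real parts shows that separated units share none of these hyperplanes.

The poles of $\varphi^{(k)}$ have order $k+1$. Hence the highest nonzero $p_k$ of unit $j$ would vanish on infinitely many parallel hyperplanes, which is impossible. All $p_k$ are thus zero. For fixed $|\alpha|$, the $\tilde x^\alpha$ are distinct monomials in $x$, so all coefficients vanish. □

*Proof of Lemma 2.* Let $p=\dim\Theta_H$. For $X=(x^1,\dots,x^p)$, put $\Phi(X,\theta)=(f_\theta(x^\nu))_{\nu\le p}$. Let $Z$ consist of the pairs $(X,y)$ for which $\Phi(X,\theta_n)\to y$ along some sequence with $|\theta_n|\to\infty$.

The real exponential field is o-minimal ([14]). In an o-minimal structure, the frontier $\overline Y\setminus Y$ of a nonempty definable set $Y$ has smaller dimension than $Y$, and projections do not increase dimension ([15], Chapter 4). The set

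$$Y=\bigl\{\bigl(X,\ \theta/\sqrt{1+|\theta|^2},\ \Phi(X,\theta)\bigr)\bigr\}$$

is definable and has dimension $pL+p$. The set $Z$ lies in a projection of its frontier. Thus $Z$ is null in $\mathbb R^{pL+p}$.

By Lemma 1, the Jacobian determinant of the analytic map $(X,\theta)\mapsto(X,\Phi(X,\theta))$ is not identically zero. The preimage of $Z$ is therefore null. So, for almost every $\theta$, we have $(X,\Phi(X,\theta))\notin Z$ for almost every $X$.

Take such a $\theta$, with separated weights and nonzero output weights. If $f_{\theta_n}\to f_\theta$ on a set of positive measure, we can choose such an $X$ with all its points in that set. Hence $(\theta_n)$ is bounded. Each limit point realizes $f_\theta$ by analyticity, and lies in $G_H\theta$ by Sussmann's theorem. □

## C Proof of Theorem 1

In this section and the next we use finite measures, since normalization does not change types. We describe a unit in affine coordinates $\xi\in\mathbb R^L$ whose first component is $z=w\cdot\tilde x$. Put $\tilde\xi=(1,\xi)$, $\psi=1+\varphi$, and

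$$b(\xi)=\bigl(\psi(z),\ \varphi'(z)\tilde\xi\bigr),\qquad M(\xi)=\varphi(z)\tilde\xi\tilde\xi^T,\qquad S(\xi)=\varphi''(z)\tilde\xi\tilde\xi^T=-2\varphi'(z)M(\xi).$$

The components of $b$ span the unit's contribution to the tangent space, modulo constants. The matrix $S$ is congruent to the matrix $S_j$ of (1) by a constant matrix. In (4) we may replace $\varphi_{H+1}$ by $\psi_{H+1}=1+\varphi_{H+1}$.

**Lemma 4.** *There are a finite measure $\alpha$ with a density and compact support, and a point $\xi^*$ whose $z$-coordinate exceeds all those on the support, with the following properties. The components of $b$ are independent in $L^2(\alpha)$. If $Qg$ denotes $g$ minus its least squares fit by these components, then $(Q1)(\xi^*)<0$ and $(QS)(\xi^*)$ is positive definite.*

*Proof.* For a probability measure $\beta$ with mean $\bar\xi$, write $\Delta(g)=\int g\,d\beta-g(\bar\xi)$.

Start with equal masses at $(-1,0)$ and $(-3,0)$. The upper left entry of $\Delta(M)$ is positive, because $\varphi$ is strictly convex on the negative axis. Add masses $\Lambda/R^2$ at $(R,0)$ and at $(1,R\mathbf e_k)$ for $1\le k\le L-1$, and normalize. As $R\to\infty$, the change in the mean tends to zero, and the change in $\Delta(M)$ tends to $\Lambda\operatorname{diag}(0,1,\varphi(1),\dots,\varphi(1))$. Taking $\Lambda$ and then $R$ large, we obtain $\beta$ for which $\Delta(M)$ is positive definite. Its atoms affinely span $\mathbb R^L$, and none has $z=\bar z$.

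The function $\psi/\varphi'=(1+e^{2z})/2$ is strictly convex. Take a line $\ell(z)$ slightly above its tangent at $\bar z$. Then $\chi=\psi-\varphi'\ell$ is negative at $\bar\xi$ and positive at the atoms of $\beta$. Consequently

$$\alpha=(\beta-\delta_{\bar\xi})/(\varphi'\chi)$$

is a positive measure, and $\int g\chi\,d\alpha=\Delta(g/\varphi')$.

Thus $\chi$ is orthogonal to $\varphi'\tilde\xi$, whereas $\int\psi\chi\,d\alpha=\Delta(\psi/\varphi')>0$. Together with affine spanning, this proves independence. It also shows that the coefficient of $\psi$ in the fit of $g$ is $\Delta(g/\varphi')/\Delta(\psi/\varphi')$. At the point $(z,0)$, as $z\to+\infty$, we obtain

$$QS\to\frac{4\Delta(M)}{\Delta(\psi/\varphi')},\qquad Q1\to\frac{\Delta((\psi-2)/\varphi')}{\Delta(\psi/\varphi')}.$$

The first limit is positive definite. The second is negative, since $(\psi-2)/\varphi'=-(1+e^{-2z})/2$ is strictly concave. Take $\xi^*=(z,0)$ with $z$ large, and then spread each atom of $\alpha$ over a sufficiently small ball. □

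*Proof of Theorem 1.* We construct compactly supported measures $\mu_H$ with densities, weights $w_1,\dots,w_H$, and points $x^*_H$. The first coordinate of $x_H^*$ will exceed all those on $\operatorname{supp}\mu_H$. With projections computed in $L^2(\mu_H)$, we require

$$(-1)^{H-j}(Q_HS_j)(x_H^*)\succ0\quad(j\le H),\qquad(-1)^{h-j}B_{h,j}\succ0\quad(j\le h<H). \tag{6}$$

For $H=0$, take the uniform distribution on a ball and a point to its right.

For the next unit use the coordinates $\xi=c(x-x_H^*)$. Let $\mu_{H+1}$ be $\mu_H$ plus $m$ times the measure $\alpha$ in these coordinates. Put $x^*_{H+1}=x_H^*+\xi^*/c$.

First let $c\to\infty$ with $m>0$ fixed. On $\operatorname{supp}\mu_H$, the new functions $b$ and $S$ tend uniformly to zero. For bounded $\xi$, the old functions tend uniformly to their values at $x_H^*$. The limiting Gram matrices are nonsingular, so the least squares coefficients converge.

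In this limit, a function consists of a part $g_0$ on $\operatorname{supp}\mu_H$ and a part $g_1(\xi)$. Its fit at size $H+1$ minimizes

$$\|g_0-o\|^2_{\mu_H}+m\,\|g_1-o(x_H^*)-\gamma\cdot b\|^2_\alpha$$

over old tangent functions $o$ and vectors $\gamma$. Now let $m\to0$. Then $o$ tends to the fit of $g_0$ under $\mu_H$, and the remainder in the coordinates $\xi$ tends to $Q(g_1-o(x_H^*))$.

Hence $(Q_{H+1}S_j)(x^*_{H+1})$ tends to $(Q1)(\xi^*)\,(Q_HS_j)(x_H^*)$ for $j\le H$. For the new unit, in its own coordinates, the limit is $(QS)(\xi^*)$. In the same iterated limit,

$$m^{-1}B_{H,j}\to\Bigl(\int\psi\,d\alpha\Bigr)(Q_HS_j)(x_H^*),$$

and the earlier $B_{h,j}$ tend to their previous values. By Lemma 4, condition (6) holds at $H+1$ for small $m$ and then large $c$. It is an open condition, so we can perturb $w_{H+1}$ to avoid the null set of Section 3.2.

Take $c$ so large that the new mass and $x^*_{H+1}$ lie within $2^{-H}$ of $x_H^*$. All the measures then have support in one bounded set, where each $B_{h,j}$ is continuous in total variation. If the successive masses decrease fast enough, the limit $\mu$ satisfies $(-1)^{H-j}B_{H,j}\succ0$ for all $j\le H$. Apply Proposition 2 with $\sigma_j=(-1)^j$, and then Proposition 1(a). □

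## D Proof of Theorem 2

### D.1 A configuration for one unit

Write $\xi=(z,s,u)\in\mathbb R\times\mathbb R^2\times\mathbb R^{L-3}$. Let $s^1=(1,1)$, $s^2=(2,1)$, $s^3=(2,2)$, and let $\bar s$ be their mean. The $L+1$ points

$$(1,s^\nu,0)\quad(\nu=1,2,3),\qquad(0,\bar s,0),\qquad(0,\bar s,\mathbf e_k)\quad(1\le k\le L-3) \tag{7}$$

are affinely independent. They all satisfy $s_2\ge1$ and $2s_1-s_2\ge1$.

Let $\widehat M$ be the affine function that agrees with $M$ at these points. Put

$$D=M-\widehat M,\qquad e=-2\varphi'(z)D.$$

Then $e$ vanishes at the points (7), and the entries of $e-S$ lie in the span of the components of $b$.

**Lemma 5.** *For every $q\in\{0,\dots,L+1\}$, there is a finitely supported probability measure $\beta_q$ on $\{s=0\}$ such that $J_q=-\int e\,d\beta_q$ has type $q$.*

*Proof.* Since $\varphi'>0$ and type is an open condition, it suffices to find each type in the closed convex cone generated by the matrices $D(z,0,u)$.

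The origin has barycentric coordinates $\omega=(2,0,-1)$ with respect to $s^1,s^2,s^3$. The coefficients of $(z,0,0)$ on the first three points of (7) are therefore $\omega_\nu+(z-1)/3$. At the other points of (7), $M$ is zero. Thus the principal block of $D(z,0,0)$ belonging to $(1,s_1,s_2)$ is congruent, by a fixed matrix, to

$$F(z)=\varphi(z)\,\omega\omega^T-\varphi(1)\operatorname{diag}\bigl(\omega_\nu+(z-1)/3\bigr).$$

We have $F(z)/|z|\to\mp\varphi(1)I/3$ as $z\to\pm\infty$, and $F(0)$ has three distinct eigenvalues. Positive combinations of the $F(z)$ approximate $F(0)+\tau I$ for any real $\tau$. They therefore have each of the types $0,1,2,3$.

As $R\to\infty$, the matrices $R^{-2}D(\pm R,0,0)$ and $R^{-2}D(\pm1,0,R\mathbf e_k)$ tend to matrices with a single nonzero entry. That entry has sign $\pm$ and lies on the diagonal, in position $z$ or $u_k$. We can thus add an arbitrary diagonal matrix on these $L-2$ coordinates. If its entries are large, the Schur complement shows that its type adds to the type of the $3\times3$ block. This gives all $q$. □

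Fix these finitely many measures. From now on, $C$ denotes constants depending only on $L$ and on these choices.

### D.2 Arrangement of the units

Let $0<\kappa<1/2$ be a constant to be fixed in D.3. Put $\tau_i=\kappa^{i+2}2^{-i}$ and $\rho_i=3^{-i}$. Write the input as $x=(a,t_1,t_2,u)$. The coordinates of unit $i$ are $(z^{(i)},s^{(i)},u)$, where

$$s^{(i)}=(t_1/\delta_i,\ t_2/\delta_i^2),\qquad z^{(i)}=c_i\bigl(a+\rho_i+2s_1^{(i)}-s_2^{(i)}\bigr).$$

Let $b_i(x)$ and $e_i(x)$ denote $b$ and $e$ in these coordinates.

At stage $0$, put mass $1$ at $(0,0,1,0)$. At stage $n\ge1$, add the following points.

- **Anchors.** These are the $L+1$ points with coordinates (7) for unit $n$, and a last anchor with $a=-1$, $s^{(n)}=(1,1)$, $u=0$. Each has mass $\kappa^n$.
- **Probes.** For each $1\le j<n$, the set $P_{n,j}$ has one point for each atom of $\beta_{q(n-1,j)}$. This point has $s^{(n)}=(1,1)$, and its coordinates $(z^{(j)},u)$ are those of the atom. Its mass is $\kappa^{n+1}2^{-j}$ times that of the atom.

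We claim that the constants can be chosen, and the points spread over small balls, so that $(b_i,e_i)$ is within $\tau_i$ of the following values on the whole support.

| Location | Value of $(b_i,e_i)$ |
|---|---|
| anchor of stage $i$ given by $\xi$ in (7) | $(b(\xi),0)$ |
| probe in $P_{n,i}$ given by an atom $\xi$ | $(b(\xi),e(\xi))$ |
| last anchor of stage $i$; $P_{i,j}$ with $j<i$; $P_{n,j}$ with $i<j<n$ | $((2,0),0)$ |
| everywhere else | $(0,0)$ |

First choose $c_i$ so large that every $z$-coordinate in (7) or in the $\beta_q$ satisfies $|z|\le c_i\rho_i/8$. Require also that $(b,e)$ be within $\tau_i/3$ of its limit at $z=\pm\infty$ whenever $\pm z\ge c_i\rho_i/4$, $|s|\le3$, and $u$ is one of the values used. These limits are the last two rows of the table.

Then choose $\delta_n\le1$ successively. The support of the earlier stages is a compact subset of $\{t_2>0\}$. On it, $z^{(n)}\to-\infty$ and $|s^{(n)}|=O(|z^{(n)}|)$ as $\delta_n\to0$. So $(b_n,e_n)$ is within $\tau_n/3$ of zero there when $\delta_n$ is small.

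At the points of stage $n$, we have $s^{(i)}\to0$ for each $i<n$. We may therefore assume that the second row holds within $\tau_i/3$, that $|s^{(i)}|\le1$, and that $|2s_1^{(i)}-s_2^{(i)}|\le\rho_i/8$. The remaining cases at stage $n$ are as follows.

- Every anchor has $a\le-1$, so $z^{(i)}\le-c_i\rho_i/4$ for $i<n$. The last anchor has $z^{(n)}=c_n\rho_n$.
- Every point of $P_{n,j}$ has $|a+\rho_j|\le\rho_j/4$. Hence $z^{(i)}\ge c_i\rho_i/4$ for $i<j$ and for $i=n$, while $z^{(i)}\le-c_i\rho_i/4$ for $j<i<n$.

Before choosing $\delta_{n+1}$, spread the points of stage $n$ over closed balls in $\{t_2>0\}$, of radius at most one, so small that the errors for $i\le n$ stay below $\tau_i/2$. This proves the claim.

The resulting finite measure $\mu$ has a density and bounded support. By uniform continuity, the table remains valid within $\tau_i$ when $z^{(i)}$ is replaced by $w_i\cdot\tilde x$, for any $w_i$ in a small open neighborhood $W_i$ of the original weight. Fix arbitrary $w_i\in W_i$.

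### D.3 Uniform estimates

For sufficiently small $\kappa$, the table gives, for all $i,j\ge1$,

$$\int b_ib_i^T\,d\mu\succeq C^{-1}\kappa^iI,\qquad\int|b_i|\,d\mu\le C\kappa^i,\qquad\sum_{k\ne i}\int|b_i||b_k|\,d\mu\le C\kappa^{i+1}, \tag{8}$$

$$\int|e_j|\,d\mu\le C\kappa^32^{-j},\qquad\int|b_i||e_j|\,d\mu\le C\kappa^{i+1}2^{-j}. \tag{9}$$

The first inequality holds because the listed values of $b_i$ at its $L+2$ anchors form a fixed basis of $\mathbb R^{L+2}$. For the second, note that $|b_i|\le\tau_i$ outside these anchors and the probes of stages $n\ge i$.

For the third, divide the support into the same three parts. On the anchors of stage $i$, we have $\sum_{k\ne i}|b_k|\le\sum_k\tau_k\le\kappa$. On $P_{n,j}$, we have $\sum_k|b_k|\le Cj$, and $\sum_{n\ge i}\sum_jj\kappa^{n+1}2^{-j}\le C\kappa^{i+1}$. On the rest, use $|b_i|\le\tau_i$ and $\sum_k\int|b_k|\,d\mu\le C$.

For (9), note that $|e_j|\le\tau_j$ outside $\bigcup_{n>j}P_{n,j}$, a set of mass at most $C\kappa^{j+2}2^{-j}$. Within this set, the stages $n\ge i$ have mass at most $C\kappa^{i+1}2^{-j}$, and $|b_i|\le\tau_i$ on the other stages.

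Fix $H$ and write

$$Q_H\psi_{H+1}=\psi_{H+1}-\gamma_0-\sum_{k=1}^H\gamma_k\cdot b_k,\qquad V=\sum_{k=1}^H\kappa^k|\gamma_k|.$$

This function is orthogonal to $1$ and to $b_1,\dots,b_H$. In the equation for $b_k$, isolate the term $\bigl(\int b_kb_k^T\,d\mu\bigr)\gamma_k$, take norms, and sum over $k$. Since $\psi_{H+1}$ is a component of $b_{H+1}$, the bounds (8) give

$$V\le C\bigl(\kappa^{H+2}+\kappa|\gamma_0|+\kappa V\bigr).$$

The equation for $1$ gives $|\gamma_0|\le C(\kappa^{H+1}+V)$. For small $\kappa$, independently of $H$, it follows that

$$V\le C\kappa^{H+2},\qquad|\gamma_0|\le C\kappa^{H+1}. \tag{10}$$

For $j\le H$, the matrix $B_{H,j}$ is congruent to $\int(Q_H\psi_{H+1})\,e_j\,d\mu$, because the entries of $e-S$ are tangent functions. By (9) and (10), the terms containing $\gamma_0,\dots,\gamma_H$ contribute at most $C\kappa^{H+3}2^{-j}$.

It remains to evaluate $\int\psi_{H+1}e_j\,d\mu$.

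- Outside $\bigcup_nP_{n,j}$, the contribution is at most $C\tau_j\kappa^{H+1}$.
- On the sets $P_{n,j}$ with $n\ne H+1$, we have $\psi_{H+1}\le\tau_{H+1}$. Their contribution is at most $C\tau_{H+1}2^{-j}$.
- On $P_{H+1,j}$, the contribution is $\kappa^{H+2}2^{-j}\bigl(-2J_{q(H,j)}+O(\kappa)\bigr)$.

Consequently $-B_{H,j}$ is congruent to

$$\kappa^{H+2}2^{-j}\bigl(2J_{q(H,j)}+O(\kappa)\bigr),$$

with an error constant independent of $H$ and $j$. There are only finitely many matrices $J_q$, and all are nonsingular. One sufficiently small $\kappa$ therefore makes $-B_{H,j}$ of type $q(H,j)$ for all pairs at once.

Finally, $w\mapsto\int\varphi(w\cdot\tilde x)\,Q_Hx_1\,d\mu$ is analytic. For separated $w_1,\dots,w_H$, its derivative at $w=0$ with respect to the coefficient of $x_1$ is $\|Q_Hx_1\|^2$, which is positive by Lemma 1. We can thus choose the $w_i\in W_i$ successively so that the sequence is typical and $\int\varphi_{H+1}Q_Hx_1\,d\mu\ne0$ for all $H$. Proposition 2 with all $\sigma_j=1$ completes the proof. □

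## E Proof of Theorem 3

It suffices to treat one $H$, since there are countably many. Let $\theta_*$ and $U$ be as in (2), and let $\widehat E_H$ be the training error. Choose $Y\ge1$ with $|\zeta|\le Y$, and let $[t]$ denote $t$ truncated to $[-Y,Y]$. Then

$$(f_\theta-T-\zeta)^2\ge([f_\theta-T]-\zeta)^2.$$

The expectation of the right side is at least $d(f_\theta,T)^2+\operatorname{Var}\zeta$.

The subgraphs of tanh networks of a fixed size have finite VC dimension ([16]). Subtracting a fixed function and truncating preserve this property. Bounded VC-subgraph classes and their images under the square loss with bounded labels satisfy the uniform strong law of large numbers ([17], Sections 2.4 and 2.6). By (2), almost surely and for all large samples,

$$\inf_{\theta\notin G_HU}\widehat E_H(\theta)>\widehat E_H(\theta_*).$$

On the compact set $\overline U$, the function $\widehat E_H$ converges almost surely to $E_H+\frac12\operatorname{Var}\zeta$, uniformly with its first two derivatives. For large samples it therefore has positive definite Hessian on $\overline U$, and its unique minimum there tends to $\theta_*$. This is the global minimum, unique up to $G_H$.

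The sample versions of $A_j(\theta)$ and $\mathbb E[rx]$ also converge uniformly on $\overline U$. The types of the matrices, and the nonvanishing of $\mathbb E[rx]$, are thus preserved for all large samples. □
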